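# A short proof of the uniform convergence rates for local-linear smoothing and principal component analysis of functional/longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the almost sure uniform rates obtained by Li and Hsing (2010) for local-linear estimators of the mean and covariance of functional data. The kernel is only of bounded variation, the sample paths need not be smooth, and the numbers of observations per curve are unrestricted and may change with the sample size. The probabilistic part of the proof is the inequality $\exp(x-|x|^\lambda)\le 1+x+x^2$, applied to whole curves on a single partition of mesh of order $1/n$. No truncation of the data, Bernstein inequality or auxiliary increment process is needed. One argument covers the mean and the covariance, up to the boundary of the domain. It also yields the rates for the error variance, eigenvalues and eigenfunctions.

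*AMS subject classifications.* Primary 62G20; secondary 62G08, 62R10.

*Key words and phrases.* Almost sure convergence, bounded variation, bracketing, exponential inequality, functional data, local-linear smoother.

## 1. Introduction

Most analyses of functional or longitudinal data start from estimates of a mean curve and a covariance surface. A standard way to obtain them is to pool the observations from all subjects and apply a local-linear smoother; see Yao, Müller and Wang (2005) and Hall, Müller and Wang (2006). The eigenvalues and eigenfunctions of the smoothed covariance then give a functional principal component analysis (FPCA).

Li and Hsing (2010) proved almost sure uniform rates for these estimators that hold for sparse, dense and mixed designs. Their proof builds on Härdle, Janssen and Serfling (1988). A kernel average is first written as a Stieltjes integral of increments of a weighted empirical distribution function. The increments are then localized on a coarse grid, truncated, discretized on a finer grid and bounded by Bernstein's inequality. This is done in one dimension for the mean and again in two dimensions for the covariance.

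The closest later treatment is that of Zhang and Wang (2016), who allow general weights. Their argument needs only one grid, but it assumes a Lipschitz kernel and retains truncation and Bernstein's inequality. More recently, Im and Jeon (2026) obtained uniform rates in probability for Lipschitz kernels on manifolds without boundary, and Hu and Dette (2026) did so for spline estimators with sub-Gaussian spatial data. These results have different hypotheses and do not contain those of Li and Hsing.

The aim of this paper is to prove the theorems of Li and Hsing in their original generality with fewer steps. Three observations make this possible. First, subtracting a $\lambda$th power in the exponent gives an exponential moment bound for unbounded variables. This replaces the truncation, its remainder terms and Bernstein's inequality. Second, the *expected* oscillation of a bounded-variation kernel over a cell is at most a constant times the length of the cell, whatever the bandwidth. One partition therefore suffices even for discontinuous kernels. Third, the expected local design matrix is uniformly positive definite on the whole domain. Its entries need not be expanded, and the boundary needs no separate treatment.

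Each device has precedents. Our exponential inequality is a variant of the bound $\exp\{x-(x^+)^\beta\}\le1+x+(x^-)^\beta$, $1<\beta<2$, of Fan, Grama and Liu (2017); related bounds appear in Delyon (2009) and Catoni (2012). Replacing a function by its supremum over a cell is the classical bracketing method of Blum (1955) and DeHardt (1971). The matrix treatment of local polynomials is standard [Tsybakov (2009), Section 1.6]. What we contribute is the short proof obtained by combining them.

Section 2 puts the estimators in a common form. Section 3 states and discusses the results. Section 4 contains the proofs; those of the two main theorems are complete by the end of Section 4.1.

## 2. Model and methodology

Let $X$ be a jointly measurable process on $[a,b]$ with mean $\mu$ and covariance $R$. The data are
$$
Y_{ij}=X_i(T_{ij})+U_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i .
$$
Here $X_i$, $T_{ij}$ and $U_{ij}$, $i,j\ge1$, are mutually independent and defined on one complete probability space. The $X_i$ are copies of $X$. The $T_{ij}$ have a density $f_T$ that vanishes outside $[a,b]$. The $U_{ij}$ are copies of a variable $U$ with mean zero and variance $\sigma^2$. The integers $m_i=m_{in}\ge2$ are nonrandom and may depend on $n$. Put
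$$
C(s,t)=R(s,t)+\mu(s)\mu(t),\qquad V(t)=C(t,t)+\sigma^2 .
$$

The functions $\mu$, $C$ and $V$ are estimated by the same smoother. For $d\in\{1,2\}$, let $J=(j_1,\ldots,j_d)$ range over the ordered $d$-tuples of distinct indices in $\{1,\ldots,m_i\}$, and let $T_{iJ}=(T_{ij_1},\ldots,T_{ij_d})$. Write $\operatorname{ave}_J$ for the average over these tuples, and
$$
P_n[\xi_{iJ}]=\frac1n\sum_{i=1}^n\operatorname{ave}_J\xi_{iJ}.
$$
With $J=j$ or $J=(j,k)$, the three smoothing problems are as follows. The last column refers to the assumptions in Section 3.

| Target $g$ | $d$ | Response $Y_{iJ}$ | Bandwidth $h$ | Exponent $\lambda$ | Condition |
|---|---|---|---|---|---|
| $\mu$ | 1 | $Y_{ij}$ | $h_\mu$ | $\lambda_\mu$ | (C5) |
| $C$ | 2 | $Y_{ij}Y_{ik}$ | $h_R$ | $\lambda_R$ | (C6) |
| $V$ | 1 | $Y_{ij}^2$ | $h_V$ | $\lambda_V$ | (C7) |

In each row, the error $\varepsilon_{iJ}=Y_{iJ}-g(T_{iJ})$ satisfies
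$$
\mathbb E(\varepsilon_{iJ}\mid T_{iJ})=0. \tag{2.1}
$$

For a kernel $K$ and $u\in\mathbb R^d$, let $\mathbf K(u)=\prod_{l=1}^dK(u_l)$ and $z(u)=(1,u_1,\ldots,u_d)^\top$. Given $t\in[a,b]^d$, put $u_{iJ}=(T_{iJ}-t)/h$. The estimator $\widehat g(t)$ is the first coordinate of
$$
\mathop{\arg\min}_{c\in\mathbb R^{d+1}}P_n\bigl[\mathbf K(u_{iJ})\{Y_{iJ}-c^\top z(u_{iJ})\}^2\bigr]. \tag{2.2}
$$
This defines $\widehat\mu$, $\widehat C$ and $\widehat V$. Finally, let
$$
\widehat R(s,t)=\widehat C(s,t)-\widehat\mu(s)\widehat\mu(t),\qquad
\widehat\sigma^2=\frac1{b-a}\int_a^b\{\widehat V(t)-\widehat C(t,t)\}\,dt .
$$
These are exactly the estimators of Li and Hsing (2010).

## 3. Asymptotic theory

We write $A\lesssim B$ if $A\le MB$ for all large $n$, where the constant $M$ is nonrandom and does not depend on $n$ or on any running index or argument. Let $\ell_n=\log n/n$ and $\gamma_{nr}=(n^{-1}\sum_im_i^{-r})^{-1}$. For $q=0,1,2$, define
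$$
\beta_{nq}(h)=\sum_{r=0}^q\frac{h^{2q-r}}{\gamma_{nr}},\qquad
\delta_{nq}(h)=h^{-q}\{\beta_{nq}(h)\ell_n\}^{1/2}.
$$
Thus $\delta_{n0}^2=\ell_n$, and
$$
\delta_{n1}^2(h)=\Bigl(1+\frac1{h\gamma_{n1}}\Bigr)\ell_n,\qquad
\delta_{n2}^2(h)=\Bigl(1+\frac1{h\gamma_{n1}}+\frac1{h^2\gamma_{n2}}\Bigr)\ell_n .
$$

The assumptions are the following.

- **(C1)** $0<m_T\le f_T\le M_T<\infty$ on $[a,b]$.
- **(C2)** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.
- **(C3)** $\mu$ has a bounded second derivative on $[a,b]$.
- **(C4)** $R$ has bounded second-order partial derivatives on $[a,b]^2$.
- **(C5)** For some $\lambda_\mu>2$, both $|U|$ and $\sup_t|X(t)|$ have finite moments of order $\lambda_\mu$. Also, $h_\mu\to0$ and $\ell_n^{1-2/\lambda_\mu}\lesssim\beta_{n1}(h_\mu)$.
- **(C6)** For some $\lambda_R>2$, both have finite moments of order $2\lambda_R$. Also, $h_R\to0$ and $\ell_n^{1-2/\lambda_R}\lesssim\beta_{n2}(h_R)$.
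- **(C7)** For some $\lambda_V>2$, both have finite moments of order $2\lambda_V$. Also, $h_V\to0$ and $\ell_n^{1-2/\lambda_V}\lesssim\beta_{n1}(h_V)$.

These are slightly weaker than the conditions with the same labels in Li and Hsing (2010). There, $f_T$ must also have a bounded derivative, and the ratios $\ell_n^{1-2/\lambda}/\beta_{nd}(h)$ must tend to zero.

### 3.1. Convergence rates in mean estimation

The first main result is Theorem 3.1 of Li and Hsing (2010).

**Theorem 3.1.** *Under* (C1)–(C3) *and* (C5),
$$
\sup_{t\in[a,b]}|\widehat\mu(t)-\mu(t)|=O\bigl(h_\mu^2+\delta_{n1}(h_\mu)\bigr)\qquad\text{a.s.}
$$

*Discussion.*

1. If the $m_i$ are bounded, $\delta_{n1}(h)$ has the order $\{\log n/(nh)\}^{1/2}$ familiar from univariate regression. If $1/h\lesssim\min_im_i$, it has order $(\log n/n)^{1/2}$.

2. When $m_i$ depends on $n$, the quantity $n^{-1}\sum_im_i^{-1}\sum_j|U_{ij}|^\lambda$ is not the running mean of a fixed i.i.d. sequence. The strong law therefore does not apply directly to the remainder left by truncating individual observations. We average within each curve *before* taking the $\lambda$th power. Doob's inequality then supplies an envelope that does not depend on $n$.

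### 3.2. Convergence rates in covariance estimation

The second main result is Theorem 3.3 of Li and Hsing (2010). It is followed by their Theorem 3.4 on the error variance.

**Theorem 3.2.** *Under* (C1)–(C6),
$$
\sup_{s,t\in[a,b]}|\widehat R(s,t)-R(s,t)|
=O\bigl(h_\mu^2+\delta_{n1}(h_\mu)+h_R^2+\delta_{n2}(h_R)\bigr)\qquad\text{a.s.}
$$

**Theorem 3.3.** *Under* (C1)–(C4), (C6) *and* (C7),
$$
\widehat\sigma^2-\sigma^2
=O\bigl(h_R^2+\delta_{n1}(h_R)+\delta_{n2}^2(h_R)+h_V^2+\delta_{n1}^2(h_V)\bigr)\qquad\text{a.s.}
$$

*Discussion.*

1. The lemmas of Section 4.1 treat $d=1$ and $d=2$ together, so Theorem 3.2 requires no probabilistic work beyond that for Theorem 3.1.

2. Condition (C3) is absent from the printed statement of Li and Hsing's Theorem 3.4, although their proof uses it to expand $C$ and $V$. It cannot simply be omitted. On $[-1,1]$, take $X(t)=\operatorname{sign}(t)$, $U=0$, a uniform design, $m_i=2$ and $h_R=h_V=h=n^{-1/5}$. The other conditions hold with $\lambda_R=\lambda_V=4$. Almost surely, for large $n$, we have $\widehat V\equiv1$, and $\widehat C(t,t)=1$ for $|t|>h$. Applying Lemma 2 below to the normal equations of (2.2) gives
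$$
\widehat C(t,t)=\Bigl\{\int K(u)\operatorname{sign}(t+hu)\,du\Bigr\}^2+o(1)
$$
uniformly for $|t|\le h$. Hence $\widehat\sigma^2/h$ tends to a positive constant, whereas the bound in Theorem 3.3 is $o(h)$.

### 3.3. Convergence rates in FPCA

Identify $R$ and $\widehat R$ with their integral operators on $L^2[a,b]$, whose norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\omega_j$ and $\widehat\omega_j$ be their $j$th largest eigenvalues. Choose corresponding unit eigenfunctions $\psi_j$ and $\widehat\psi_j$ with $\langle\widehat\psi_j,\psi_j\rangle\ge0$, defined pointwise by the eigenvalue equations. Suppose that the nonzero $\omega_j$ are distinct, and fix $j_0$ with $\omega_{j_0}>0$. The following is Theorem 3.6 of Li and Hsing (2010).

**Theorem 3.4.** *Assume* (C1)–(C6), *and let*
$$
\rho_n=h_\mu^2+\delta_{n1}(h_\mu)+h_R^2+\delta_{n1}(h_R)+\delta_{n2}^2(h_R).
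$$
*Then, almost surely, for $1\le j\le j_0$:*

(a) $\widehat\omega_j-\omega_j=O\bigl(\ell_n^{1/2}+h_\mu^2+h_R^2+\delta_{n1}^2(h_\mu)+\delta_{n2}^2(h_R)\bigr)$;

(b) $\|\widehat\psi_j-\psi_j\|=O(\rho_n)$;

(c) $\sup_t|\widehat\psi_j(t)-\psi_j(t)|=O(\rho_n)$.

*Discussion.*

1. A perturbation bound in terms of $\sup|\widehat R-R|$, such as Proposition 1 of Holzmann and Wilk (2026), would leave $\delta_{n2}(h_R)$ unsquared. The sharper rates come from integrating the estimation error before bounding it. We take this idea from Hall, Müller and Wang (2006) and Li and Hsing (2010).

2. In place of perturbation expansions, we use the residual argument of Davis and Kahan (1970), which takes one line for a simple eigenvalue. The passage from (b) to (c) follows Li and Hsing.

## 4. Proofs

### 4.1. Proofs of Theorems 3.1 and 3.2

For $q\in\{0,1,2\}$, divide $[a,b]^q$ into $n^q$ cubes $Q$ of side $(b-a)/n$. When $q=0$, there is one cube, consisting of a single point. Write $\operatorname{osc}_QZ=\sup_QZ-\inf_QZ$. The processes to which we apply Lemma 1 are Borel functions of $t$ and finitely many random variables, so their suprema are measurable on our complete probability space.

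**Lemma 1.** *For each $n$, let $Z_{n1},\ldots,Z_{nn}$ be independent processes on $[a,b]^q$. Let $\lambda>2$ and $\ell_n^{1-2/\lambda}\lesssim\beta_n$. Suppose that, uniformly in $i$ and $Q$:*

(i) *$\sup_t|Z_{ni}(t)|\lesssim W_i$, where $W_1,W_2,\ldots$ are i.i.d. and $\mathbb EW_1^\lambda<\infty$;*

(ii) *$n^{-1}\sum_{i=1}^n\mathbb E\sup_QZ_{ni}^2\lesssim\beta_n$;*

(iii) *$\mathbb E\operatorname{osc}_QZ_{ni}\lesssim1/n$.*

*Then*
$$
\sup_t\Bigl|\frac1n\sum_{i=1}^n\{Z_{ni}(t)-\mathbb EZ_{ni}(t)\}\Bigr|=O\bigl((\beta_n\ell_n)^{1/2}\bigr)\qquad\text{a.s.}
$$

*Proof.* For every real $x$,
$$
\exp(x-|x|^\lambda)\le1+x+x^2. \tag{4.1}
$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$. For $|x|\ge1$, the left side is at most 1 and the right side is at least 1.

Put $Z_{iQ}=\sup_QZ_{ni}$, $a_n=(\beta_n\ell_n)^{1/2}$, $\theta=(\ell_n/\beta_n)^{1/2}$ and
$$
L_Q=\sum_{i=1}^n\bigl\{\theta(Z_{iQ}-\mathbb EZ_{iQ})-\theta^2\mathbb EZ_{iQ}^2-\theta^\lambda|Z_{iQ}|^\lambda\bigr\}.
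$$
Take expectations in (4.1) with $x=\theta Z_{iQ}$, and use $1+y\le e^y$ and independence. This gives $\mathbb Ee^{L_Q}\le1$. By Markov's inequality,
$$
\mathbb P\Bigl(\max_QL_Q>4\log n\Bigr)\le n^{q-4}\le n^{-2}.
$$
By the Borel–Cantelli lemma, almost surely $\max_QL_Q\le4\log n$ for all large $n$. Dividing by $n\theta$ and using (i) and (ii), we obtain
$$
\max_Q\frac1n\sum_{i=1}^n(Z_{iQ}-\mathbb EZ_{iQ})
\lesssim\frac{\ell_n}\theta+\theta\beta_n+\theta^{\lambda-1}\frac1n\sum_{i=1}^nW_i^\lambda .
$$
The first two terms equal $a_n$. The third is $O(a_n)$ a.s. by the strong law, since
$$
\theta^{\lambda-1}=a_n\bigl(\ell_n^{1-2/\lambda}/\beta_n\bigr)^{\lambda/2}\lesssim a_n .
$$
For $t\in Q$,
$$
Z_{ni}(t)-\mathbb EZ_{ni}(t)\le Z_{iQ}-\mathbb EZ_{iQ}+\mathbb E\operatorname{osc}_QZ_{ni}.
$$
By (iii), the last term is $\lesssim1/n\lesssim\ell_n\lesssim a_n$. This proves the upper bound. The lower bound follows on replacing $Z_{ni}$ by $-Z_{ni}$. $\square$

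From now on, fix a row of the table in Section 2, and assume (C1), (C2) and the condition in that row. We omit the argument $h$ from $\beta_{nq}$ and $\delta_{nq}$. Since $h\to0$ and $1\le\gamma_{n1}\le\gamma_{n2}$, we have $\beta_{nd}\lesssim h^d$ and $\beta_{nd}\lesssim\beta_{nq}$ for $q\le d$. The bandwidth condition therefore implies
$$
\ell_n^{1-2/\lambda}\lesssim\beta_{nq}\quad(q\le d),\qquad
\frac1n\lesssim h,\qquad
\delta_{nd}^2\lesssim\frac{\ell_n}{\beta_{nd}}\lesssim\ell_n^{2/\lambda}\to0. \tag{4.2}
$$

Let $\eta_{ij}=1+\sup_t|X_i(t)|+|U_{ij}|$. Define $H_{iJ}$ to be $\eta_{ij}$, $\eta_{ij}\eta_{ik}$ or $\eta_{ij}^2$ according as $g=\mu$, $C$ or $V$. These variables are independent of all the design points, and $\mathbb EH_{iJ}^2\lesssim1$. The moment conditions make $g$ bounded, so $1$, $|Y_{iJ}|$ and $|\varepsilon_{iJ}|$ are all $\lesssim H_{iJ}$.

**Lemma 2.** *Let $0\le q\le d$, and let $\phi_1,\ldots,\phi_q$ be fixed functions of bounded variation that vanish outside $[-1,1]$. Let $\xi_{iJ}$ be Borel functions of the data on curve $i$, possibly depending on $n$, with $|\xi_{iJ}|\lesssim H_{iJ}$. Put*
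$$
F_n(t)=h^{-q}P_n\Bigl[\xi_{iJ}\prod_{l=1}^q\phi_l\Bigl(\frac{T_{ij_l}-t_l}h\Bigr)\Bigr],\qquad t\in[a,b]^q .
$$
*Then $\sup_t|F_n(t)-\mathbb EF_n(t)|=O(\delta_{nq})$ a.s.*

*Proof.* By (4.2), it suffices to check (i)–(iii) of Lemma 1 for $\beta_n=\beta_{nq}$ and
$$
Z_{ni}(t)=\operatorname{ave}_J\xi_{iJ}\prod_{l=1}^q\phi_l\{(T_{ij_l}-t_l)/h\}.
$$

(i) Let $p=1$ if $g=\mu$, and $p=2$ otherwise. Since $2\eta_{ij}\eta_{ik}\le\eta_{ij}^2+\eta_{ik}^2$,
$$
|Z_{ni}(t)|\lesssim\operatorname{ave}_JH_{iJ}\le W_i:=\sup_{m\ge1}\frac1m\sum_{j=1}^m\eta_{ij}^p. \tag{4.3}
$$
The $W_i$ are i.i.d. The sequence $(\eta_{ij}^p)_{j\ge1}$ is exchangeable, so its running means form a reverse martingale. Doob's maximal inequality gives
$$
\mathbb EW_i^\lambda\le\{\lambda/(\lambda-1)\}^\lambda\,\mathbb E\eta_{i1}^{p\lambda}<\infty.
$$

(ii) Let $E_J$ be the event that, for every $l\le q$, the point $T_{ij_l}$ is within distance $h$ of the $l$th side of $Q$. Off this event, the $J$th term of $Z_{ni}$ vanishes throughout $Q$. By (4.2), each of the $q$ constraints confines a design point to an interval of length $\lesssim h$.

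Suppose that $\{j_1,\ldots,j_q\}$ and $\{j_1',\ldots,j_q'\}$ share exactly $r$ indices. Then $E_J\cap E_{J'}$ constrains $2q-r$ independent design points, so its probability is $\lesssim h^{2q-r}$. The proportion of such pairs $(J,J')$ is $\lesssim m_i^{-r}$. Hence
$$
\mathbb E\sup_QZ_{ni}^2
\lesssim\operatorname{ave}_{J,J'}\mathbb E(H_{iJ}H_{iJ'})\,\mathbb P(E_J\cap E_{J'})
\lesssim\sum_{r=0}^qh^{2q-r}m_i^{-r}.
$$
The average of the right side over $i$ is $\beta_{nq}$.

(iii) If $v$ is bounded and nondecreasing on $\mathbb R$, then
$$
\begin{aligned}
\mathbb E\operatorname*{osc}_{t\in[c,c']}v\Bigl(\frac{T_{ij}-t}h\Bigr)
&\le M_T\int_{\mathbb R}\Bigl\{v\Bigl(\frac{x-c}h\Bigr)-v\Bigl(\frac{x-c'}h\Bigr)\Bigr\}dx\\
&=M_T(c'-c)\{v(\infty)-v(-\infty)\}.
\end{aligned}
$$
Each $\phi_l$ is a difference of two such functions. Thus each kernel factor in $Z_{ni}$ has expected oscillation $\lesssim1/n$ on $Q$. The oscillation of a product of bounded factors is at most a constant times the sum of their oscillations. Since $H_{iJ}$ is independent of the design points and has bounded mean, (iii) follows. $\square$

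Define
$$
S(t)=h^{-d}P_n\bigl[\mathbf K(u_{iJ})z(u_{iJ})z(u_{iJ})^\top\bigr],\qquad
D(t)=h^{-d}P_n\bigl[\mathbf K(u_{iJ})z(u_{iJ})\varepsilon_{iJ}\bigr],
$$
and let $\bar S(t)=\mathbb ES(t)$ and $e_1=(1,0,\ldots,0)^\top$.

**Lemma 3.** *For $2h\le b-a$, the eigenvalues of $\bar S(t)$ are bounded away from $0$ and $\infty$, uniformly in $h$ and $t\in[a,b]^d$. In particular, $w(t)=\bar S(t)^{-1}e_1$ is uniformly bounded.*

*If $g$ has a Lipschitz gradient, then almost surely (2.2) has a unique solution for all $t$ and all large $n$, and uniformly in $t$,*
$$
\widehat g(t)-g(t)=w(t)^\top D(t)+O(h^2+\delta_{nd}^2),\qquad D(t)=O(\delta_{nd}). \tag{4.4}
$$

*Proof.* For $c\in\mathbb R^{d+1}$,
$$
c^\top\bar S(t)c=\int_{[-1,1]^d}\{c^\top z(u)\}^2\,\mathbf K(u)\prod_{l=1}^df_T(t_l+hu_l)\,du\lesssim|c|^2 .
$$
For every $t$, at least one of the $2^d$ orthants $G$ of $[-1,1]^d$ satisfies $t+hG\subset[a,b]^d$. The integral is then at least
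$$
m_T^d\int_G\{c^\top z(u)\}^2\,\mathbf K(u)\,du.
$$
Each of these $2^d$ fixed quadratic forms is positive definite, because $\int_G\mathbf K=2^{-d}$ and a nonzero affine function vanishes only on a null set. This proves the first assertion.

Apply Lemma 2 to the entries of $S$ and $D$, with $q=d$, functions $\phi_l(u)$ of the form $u^rK(u)$, and $\xi_{iJ}=1$ or $\varepsilon_{iJ}$. By (2.1), $\mathbb ED=0$. Hence, almost surely and uniformly in $t$,
$$
S-\bar S=O(\delta_{nd}),\qquad D=O(\delta_{nd}).
$$
Since $\delta_{nd}\to0$, eventually $S(t)$ is invertible for all $t$, and $S^{-1}=\bar S^{-1}+O(\delta_{nd})$.

Wherever $\mathbf K(u_{iJ})\ne0$, Taylor's formula gives
$$
Y_{iJ}=g(t)+h\nabla g(t)^\top u_{iJ}+\varepsilon_{iJ}+O(h^2),
$$
with a uniform constant. Least squares reproduces the affine part exactly. Therefore
$$
\widehat g-g=e_1^\top S^{-1}\{D+O(h^2e_1^\top Se_1)\},
$$
and (4.4) follows. $\square$

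*Proofs of Theorems 3.1 and 3.2.* By the mean value theorem, (C3) gives $\mu$ a Lipschitz derivative, and (C3) and (C4) give $C$ and $V$ Lipschitz gradients. Lemma 3 yields
$$
\sup_t|\widehat g(t)-g(t)|=O(h^2+\delta_{nd})\qquad\text{a.s.}
$$
For $g=\mu$, this is Theorem 3.1. Theorem 3.2 follows from the case $g=C$, the almost sure bound $\sup_t|\widehat\mu(t)|=O(1)$, and the identity
$$
(\widehat R-R)(s,t)=(\widehat C-C)(s,t)-(\widehat\mu-\mu)(s)\,\widehat\mu(t)-\mu(s)\,(\widehat\mu-\mu)(t). \tag{4.5}
$$
This completes both proofs. $\square$

### 4.2. Proof of Theorem 3.3

The remaining rates are obtained by integrating (4.4).

**Lemma 4.** *Suppose that $g$ has a Lipschitz gradient. For each bounded measurable function $\psi$ on $[a,b]^d$,*
$$
\int_{[a,b]^d}\{\widehat g(t)-g(t)\}\psi(t)\,dt=O(\ell_n^{1/2}+h^2+\delta_{nd}^2)\qquad\text{a.s.} \tag{4.6}
$$
*For $g=C$, we also have*
$$
\int_a^b(\widehat C-C)(t,t)\,dt=O(\delta_{n1}+h^2+\delta_{n2}^2)\qquad\text{a.s.} \tag{4.7}
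$$

*Proof.* For $t,x\in[a,b]^d$, put
$$
\Phi(t,x)=w(t)^\top z\{(x-t)/h\}\,\mathbf K\{(x-t)/h\}.
$$
This function is nonrandom and uniformly bounded, and it vanishes unless $\max_l|x_l-t_l|\le h$. Also, $w(t)^\top D(t)=h^{-d}P_n[\varepsilon_{iJ}\Phi(t,T_{iJ})]$. Thus
$$
\int w(t)^\top D(t)\psi(t)\,dt=P_n[\varepsilon_{iJ}A(T_{iJ})],\qquad
A(x)=h^{-d}\int\Phi(t,x)\psi(t)\,dt.
$$
Here $|A|\lesssim1$, and the average has mean zero by (2.1). Lemma 2 with $q=0$, together with (4.4), proves (4.6).

For $g=C$,
$$
\int_a^bw(t,t)^\top D(t,t)\,dt=h^{-1}P_n[\varepsilon_{iJ}B(T_{iJ})],\qquad
B(x)=h^{-1}\int_a^b\Phi((t,t),x)\,dt .
$$
The function $B$ is uniformly bounded and vanishes outside the strip $|x_1-x_2|\le2h$. The variables $Z_{ni}=\operatorname{ave}_J\varepsilon_{iJ}B(T_{iJ})$ are independent, have mean zero and satisfy (4.3).

The point $T_{iJ}$ lies in the strip with probability $\lesssim h$. If $J'$ contains an index outside $J$, conditioning on all the other design points shows that $T_{iJ}$ and $T_{iJ'}$ both lie there with probability $\lesssim h^2$. The remaining pairs $(J,J')$ form a proportion at most $2/m_i$. As in part (ii) of the proof of Lemma 2, it follows that
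$$
\mathbb EZ_{ni}^2\lesssim h^2+h/m_i.
$$
By (4.2), Lemma 1 applies with $q=0$ and $\beta_n=\beta_{n1}$. It gives $(nh)^{-1}\sum_iZ_{ni}=O(\delta_{n1})$ a.s., and (4.7) follows from (4.4). $\square$

*Proof of Theorem 3.3.* We have
$$
(b-a)(\widehat\sigma^2-\sigma^2)=\int_a^b(\widehat V-V)(t)\,dt-\int_a^b(\widehat C-C)(t,t)\,dt .
$$
Apply (4.6) with $g=V$ and $\psi=1$ to the first integral, and (4.7) to the second. The result follows since $\ell_n^{1/2}\le\delta_{n1}(h_R)$. $\square$

### 4.3. Proof of Theorem 3.4

Let $\Delta=\widehat R-R$.

**Lemma 5.** *Under* (C1)–(C6), *for each bounded measurable function $\psi$ on $[a,b]$,*
$$
\sup_s|(\Delta\psi)(s)|=O(\rho_n)\qquad\text{a.s.}
$$

*Proof.* Take $g=C$ and $h=h_R$. By (4.4), (4.5) and Theorem 3.1, it suffices to show that
$$
\sup_s\Bigl|\int_a^bw(s,t)^\top D(s,t)\psi(t)\,dt\Bigr|=O(\delta_{n1})\qquad\text{a.s.} \tag{4.8}
$$
Let $\kappa_t$ be the mass of the measure $K(u)f_T(t+hu)\,du$, and let $\alpha_t$ and $\tau_t$ be the mean and variance of its normalization. Then
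$$
\bar S(s,t)=\kappa_s\kappa_t
\begin{pmatrix}
1&\alpha_s&\alpha_t\\
\alpha_s&\tau_s+\alpha_s^2&\alpha_s\alpha_t\\
\alpha_t&\alpha_s\alpha_t&\tau_t+\alpha_t^2
\end{pmatrix},
\qquad
w(s,t)=\frac1{\kappa_s\kappa_t}
\begin{pmatrix}
1+\alpha_s^2/\tau_s+\alpha_t^2/\tau_t\\
-\alpha_s/\tau_s\\
-\alpha_t/\tau_t
\end{pmatrix}.
$$
We have $\kappa_t\le M_T$, $|\alpha_t|\le1$ and $\tau_t\le1$. By Lemma 3, $\det\bar S(t,t)=\kappa_t^6\tau_t^2$ is bounded away from zero, and hence so are $\kappa_t$ and $\tau_t$.

It follows that the integral in (4.8) is a sum of five terms of the form
$$
w_1(s)\,h^{-1}P_n\Bigl[\varepsilon_{iJ}A(T_{ik})\,\phi_1\Bigl(\frac{T_{ij}-s}h\Bigr)\Bigr],
\qquad
A(y)=h^{-1}\int_a^bw_2(t)\psi(t)\,\phi_2\Bigl(\frac{y-t}h\Bigr)dt .
$$
Here $w_1$ and $w_2$ are nonrandom and uniformly bounded, and each $\phi_l(u)$ is $K(u)$ or $uK(u)$. Each term has mean zero, and $|A|\lesssim1$. Lemma 2 with $q=1$ and $\xi_{iJ}=\varepsilon_{iJ}A(T_{ik})$ proves (4.8). $\square$

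*Proof of Theorem 3.4.* Fix $j\le j_0$ and drop this subscript. All statements below hold almost surely for large $n$. The function $\psi=\omega^{-1}R\psi$ is bounded, so Lemma 5 applies to it. Note also that $\rho_n\to0$, by (4.2) and $\delta_{n1}\le\delta_{n2}$.

The kernel $\widehat R$ is symmetric, because (2.2) uses both orderings of every pair. By Theorem 3.2, it is bounded and the operator norm of $\Delta$ tends to zero. Weyl's inequality states that the $k$th largest positive eigenvalues of two compact self-adjoint operators, counted with multiplicity and padded with zeros, differ by at most the operator norm of their difference. Hence, for some constant $c>0$, the eigenvalue $\widehat\omega$ is simple and at least $c$, and all other eigenvalues of $\widehat R$ are at distance at least $c$ from $\omega$.

Expanding $\psi$ in an orthonormal eigenbasis of $\widehat R$, we get
$$
\|\Delta\psi\|^2=\|(\widehat R-\omega)\psi\|^2
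\ge c^2\bigl(1-\langle\widehat\psi,\psi\rangle^2\bigr)
\ge\frac{c^2}2\|\widehat\psi-\psi\|^2 .
$$
With Lemma 5, this proves (b). In particular, $\langle\widehat\psi,\psi\rangle\to1$.

Next,
$$
(\widehat\omega-\omega)\langle\widehat\psi,\psi\rangle
=\langle\widehat\psi,\Delta\psi\rangle
=\langle\psi,\Delta\psi\rangle+O(\rho_n^2). \tag{4.9}
$$
By (4.5), and (4.6) for $g=C$ and $g=\mu$, the term $\langle\psi,\Delta\psi\rangle$ has the order stated in (a). So does $\rho_n^2$, since $\delta_{n1}(h_R)\le\delta_{n2}(h_R)\to0$. This proves (a).

Finally, the two eigenvalue equations give the pointwise identity
$$
\widehat\omega(\widehat\psi-\psi)=\Delta\psi+\widehat R(\widehat\psi-\psi)-(\widehat\omega-\omega)\psi .
$$
Each term on the right is uniformly $O(\rho_n)$. For the first, this is Lemma 5. For the second, it follows from (b) and the Cauchy–Schwarz inequality. For the third, it follows from the first equality in (4.9). Since $\widehat\omega\ge c$, (c) is proved. $\square$
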